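\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{Thm}{Theorem}
\newtheorem{Coroll}{Corollary}
\newtheorem{Ass}{Assumption}
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Thr}{\mathrm{Thr}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cY}{\mathcal Y}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\textbf{Efficient scores in large factor models\\ with arbitrarily small residual variances}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the precision of Bartlett's and Thompson's factor scores can be attained from data if the residual variances are not bounded away from zero. We consider a Gaussian approximate factor model with $p$ variables, $n$ observations, unknown loadings, and a sparse, well-conditioned residual correlation matrix with unknown pattern. The relevant quantity is $\kappa$, the factor by which the information on the latent factors can fall when a few variables are deleted. For bounded rank and sparsity degree, a scale-equivariant estimator has relative efficiency loss of order $\kappa\log p/n+p/(n\lambda)$, where $\lambda$ is the smallest latent eigenvalue of the standardized variables. The condition number of the residual covariance matrix does not enter, and the rate is minimax optimal whenever it is below one. Estimating the residual variances themselves requires a sample size of order at least $\kappa^2$. Under Gamma-type residual variances with shape $a<1$, the oracle mean squared error, of order $p^{-1/a}$ instead of the usual $p^{-1}$, is attained as soon as $n/\log p$ diverges.
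\end{abstract}

\section{Introduction}

Large datasets often bring together measurements of very different quality. When a factor model is used to summarize them, the most accurate variables can carry almost all the information about the latent factors. A good summary must find those variables and weight them correctly.

We write the factor model for a $p$-dimensional centered vector $x$ as
\begin{equation}\label{model}
x=Bf+\epsilon,\qquad \Sigma=\cov(x)=BB'+S,
\end{equation}
where $B$ is a $p\times r$ matrix with rows $b_j'$, and $f\sim N(0,I_r)$ and $\epsilon\sim N(0,S)$ are independent. If $B$ and $S$ are known, the best linear summaries are Bartlett's scores $(B'S^{-1}B)^{-1}B'S^{-1}x$ and Thompson's scores $B'\Sigma^{-1}x$. They differ by an invertible $r\times r$ transformation, and we call them the oracle scores.

In practice, both matrices are estimated from a sample of size $n$. \citet{FM21} do so by nuclear norm plus $l_1$ norm penalization, followed by an unshrinkage step (UNALCE). Their Theorems 5 and 6 state that the resulting scores are the closest to the oracle ones among the fits with the recovered rank and sparsity pattern. Their Assumption A.4 keeps the eigenvalues of $S$ away from zero. Their simulations, however, draw the residual variances from a Dirichlet distribution, and their Table 2 reports condition numbers of $S$ between $2.5\times10^5$ and $2.4\times10^{13}$. This contrast suggests our question: \emph{can estimated scores be as precise as the oracle ones when the residual variances are arbitrarily small?}

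If the residuals were observed, one would simply divide each variable by its residual standard deviation. With latent factors, the error of a variable can only be measured against the other variables, and these may all be much noisier. Hence the variables that matter most to the oracle are those whose variances are hardest to estimate. Moreover, after rescaling by the true residual standard deviations, the loadings may be concentrated on a few rows. This violates the incoherence conditions on which low rank plus sparse decompositions rest.

We show that the answer depends on how much the oracle itself would lose if a few variables were taken away. Let $\kappa$ be the largest factor by which such a deletion can increase its error variance. For bounded rank and sparsity degree, and for factors strong enough to be detected, oracle precision is uniformly attainable if and only if $\kappa\log p=o(n)$. In the range $\kappa\log p\ll n\ll\kappa^2$, efficient scores exist although the smallest residual variance cannot be estimated even within a factor of two.

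Section \ref{sec:back} fixes the notation and reviews earlier work. Section \ref{sec:est} derives the estimator and its finite sample bound. Section \ref{sec:opt} gives the lower bounds. Section \ref{sec:ex} treats randomly drawn variances, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Theoretical background}\label{sec:back}

\subsection{Notation}

We denote by $\|\cdot\|$ the Euclidean or spectral norm, by $\|\cdot\|_F$ the Frobenius norm, by $\|\cdot\|_\infty$ the largest absolute entry, and by $\|\cdot\|_{2,\infty}$ the largest Euclidean norm of a row. The positive semidefinite order is $\preceq$, and $e_j$ is the $j$-th coordinate vector. Index sets used as subscripts select rows or blocks. We set
\[
\sigma_j^2=S_{jj}>0,\quad \Psi=\diag(\sigma_1^2,\dots,\sigma_p^2),\quad R=\Psi^{-1/2}S\Psi^{-1/2},\quad
\lambda=\lambda_{\min}\{B'\diag(\Sigma)^{-1}B\}.
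\]

A $p\times r$ weight matrix $V$ produces the scores $V'x=(V'B)f+V'\epsilon$. As is customary for large factor models, we assess them up to the transformation $V'B$. Their error covariance is then
\[
\Gamma(V)=\cov\{(V'B)^{-1}V'x-f\}=(V'B)^{-1}V'SV(B'V)^{-1},
\]
taken to be infinite if $V'B$ is singular. For estimated weights, $\Gamma(\wh V)$ is the conditional error covariance at an observation not used to compute $\wh V$. It depends only on the column space of the weights. Both oracle scores attain the smallest possible value, $\Gamma_*=(B'S^{-1}B)^{-1}$.

An oracle deprived of a set $T$ of variables has error covariance $\Gamma_{-T}=\{B_{T^c}'(S_{T^cT^c})^{-1}B_{T^c}\}^{-1}$. We define the \emph{deletion ratio} as
\[
\kappa_k=\max_{|T|\le k}\|\Gamma_*^{-1/2}\Gamma_{-T}\Gamma_*^{-1/2}\|.
\]
It is a quantitative relative of the row deletion condition of \citet{AR56}. None of $R$, $\lambda$, $\Gamma_*$ and $\kappa_k$ depends on the units of measurement.

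\subsection{State of the art}

Principal component scores are studied in \citet{Bai03} and \citet{FLM13}. They do not weight the variables by their precision. Weighted scores are analyzed by \citet{Choi12} and \citet{BaiLi12}, and under an unknown sparse $S$ by \citet{BL13,BL16}. The closest efficiency theorem we know is that of \citet{BL13}, restated in Section 3 of \citet{LCFW18}. It gives in-sample scores with the oracle asymptotic variance. It assumes pervasive factors, $\sqrt p\log p=o(n)$, and residual eigenvalues bounded away from zero and infinity. The recent comparison of scores by \citet{BFR26} takes the parameters as known and also assumes that $B'S^{-1}B/p$ has a finite limit. Heteroskedastic principal component analysis \citep{ZCW22} allows unequal variances, but targets the loading space and does not aim to exploit the small ones.

The difficulty of assessing a precise instrument against imprecise ones goes back to \citet{Grubbs48}. \citet{CDKL14} estimate the common mean of independent Gaussian vectors with arbitrary unknown variances, which corresponds to one factor with known loadings and a diagonal $S$. Their high-dimensional benchmark is an oracle that has lost its best observation.

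Relative to these results, the present paper:
\begin{enumerate}
\item places no lower bound on the residual variances or on their ratios;
\item reaches the full oracle, with leading constant one and in every direction of the factor space;
\item needs neither the residual pattern nor a lower bound on its nonzero entries;
\item allows non-pervasive factors, and sample sizes of order $\log p$ when they are pervasive;
\item identifies the optimal dependence on $\kappa$, $\lambda$, $p$ and $n$.
\end{enumerate}

Several ingredients are borrowed. Residual variances are bounded by regression as in \citet{Guttman56}. Leverages are reduced by reweighting as in \citet{Cohen15}. Sparse components are extracted with decreasing thresholds as in \citet{NNSAJ14}. The final correction is the linear Gaussian case of Tweedie's formula \citep{Efron11}.

\section{Factor score estimation under arbitrary residual variances}\label{sec:est}

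\subsection{Derivation of estimates}

Only the residual \emph{correlation} matrix is restricted.

\begin{Ass}\label{ass:R}
Each row of $R$ has at most $d$ nonzero entries, and $M^{-1}I_p\preceq R\preceq MI_p$.
\end{Ass}

The numbers $r$, $d$ and $M$ are given. Let $C_1$ be a large integer depending only on $M$, and set
\[
N=C_1r,\quad \alpha_1=\frac1{C_1d},\quad h=N+\frac{2r}{\alpha_1},\quad \alpha_2=\frac1{C_1dh},\quad k=h+\frac{2r}{\alpha_2},\quad \tau=\sqrt{\frac{r+\log p}{n}}.
\]
Thus $h$ is of order $rd$ and $k$ is of order $r^2d^2$. We split $n$ independent copies of $x$ into four batches of size $m=\lfloor n/4\rfloor$. We write $\cov_i(u,w)$ for the average of $uw'$ over batch $i$, and $\cov_i(u)=\cov_i(u,u)$.

The estimator rests on the identity
\begin{equation}\label{tweedie}
v-\Sigma^{-1}Sv=\Sigma^{-1}B\,(B'v).
\end{equation}
It turns any pilot weights $v$ into oracle weights. It involves $S$ only through $Sv$, so the variances of the variables excluded from the pilot are not needed. We therefore isolate a small set $\cH$ of possibly very precise variables, build the pilot from the others, and estimate $Sv$. Two routines are used.

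\emph{Capping at level $\alpha$.} The leverages of a matrix are the diagonal entries of the orthogonal projector onto its column space. Start with unit row weights. While some row of the weighted matrix has leverage above $\alpha$, divide its weight by $\sqrt2$. Return the diagonal weight matrix $D$ and an orthonormal basis $U$ of the weighted column space. A row is \emph{capped} if its weight is below one.

\emph{Thresholding, $\Thr(\Phi,\nu)$.} Start with $X=0$ and $\rho=C_1$. While $\rho\ge8\nu$, replace $X$ by $\Phi(X)$, set to zero its entries of modulus at most $\rho/4$, and halve $\rho$. Return $X$.

The estimator is computed in five steps. If one of them is undefined, the output is arbitrary.

\begin{enumerate}
\item \emph{Loadings.} Let $X_1$ be the $m\times p$ data matrix of batch 1. Let $Q$ contain the top $r$ left singular vectors of $X_1\diag\{\cov_1(x)\}^{-1/2}$. Set $\wh B=X_1'Q/\sqrt m$, with rows $\wh b_j'$.

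\item \emph{Scales.} Initially all variables are unresolved. While at least $N$ are unresolved, let $T$ contain the first $N$ of them. For $j\in T$, let $s_j(T)^2$ be the mean squared residual in batch 1 from regressing $x_j$ on the other variables in $T$. Let $\wh A$ have rows $\wh b_j'/s_j(T)$, $j\in T$. Choose the $j$ with the smallest diagonal entry in $\wh A(I+\wh A'\wh A)^{-1}\wh A'$, declare it resolved, and set $s_j=s_j(T)$.

Let $\cR$ be the final set of resolved variables. In all batches and in $\wh B$, divide each variable $j\in\cR$ by $s_j$ and every other variable by $\cov_1(x_j)^{1/2}$. The remaining steps use these units.

\item \emph{Main residual block.} Cap $\wh B_\cR$ at level $\alpha_1$, obtaining $(D_1,U_1)$. Let $\cL$ contain the uncapped variables in $\cR$, and let $\cH=\{1,\dots,p\}\setminus\cL$. With $\bar\Sigma=\cov_2(D_1x_\cR)$, define
\[
\Phi_1(X)=\bar\Sigma-(\bar\Sigma-X)U_1\{U_1'(\bar\Sigma-X)U_1\}^{-1}U_1'(\bar\Sigma-X).
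\]
Let $\wh S$ be the $\cL\times\cL$ block of $\Thr(\Phi_1,C_1\tau)$.

\item \emph{Cross block.} Let $U_0$ be an orthonormal basis of the column space of $\wh B_\cL$. Set $y=\cov_2(U_0'x_\cL)^{-1/2}U_0'x_\cL=Y'x_\cL$. Let $\Omega$ be the batch 2 covariance of $x_\cH-\cov_2(x_\cH,y)y$, and set
\[
t=\Omega^{-1/2}\{x_\cH-\cov_2(x_\cH,y)y\}=G'x_\cL+\Omega^{-1/2}x_\cH .
\]
These equations define $Y$ and $G$. Compute
\[
\wt B=\cov_3(x_\cL,y)-\wh SY,\qquad \wt C=\cov_3(x_\cL,t)-\wh SG.
\]
Cap $\wh B_\cL$ at level $\alpha_2$, obtaining $(D_2,U_2)$. With $\wt A=D_2\wt B(U_2'D_2\wt B)^{-1}$, define
\[
\Phi_2(X)=D_2\wt C-\wt AU_2'(D_2\wt C-X),\qquad \wh K=\Thr(\Phi_2,C_1^2\sqrt d\,\tau).
\]

\item \emph{Scores.} Listing the rows in $\cL$ first, define the pilot and the estimate of $Sv$ by
\[
v=\begin{pmatrix}D_2U_2\\0\end{pmatrix},\qquad
\wh g=\begin{pmatrix}\wh SD_2U_2\\ \Omega^{1/2}\wh K'U_2\end{pmatrix}.
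\]
Let $\cY\subset\mathbb R^p$ be the span of the columns of $v$, the vectors $e_j$ for $j\in\cH$, the columns of $\wh S^{-1}\wt B$ and $\wh S^{-1}\wh K$, and the vectors $\wh S^{-1}e_j$ for $j$ capped in Step 4. Vectors on $\cL$ are padded with zeros. For any basis matrix $P$ of $\cY$, the output is
\begin{equation}\label{est}
\wh V=v-P\{\cov_4(P'x)\}^{-1}P'\wh g .
\end{equation}
\end{enumerate}

The scores $\wh V'x$ do not depend on the original units. On the event of Theorem \ref{thm:upper} below, the number of matrix operations is polynomial in $n$, $p$ and $\log\|\Gamma_*^{-1}\|$.

\subsection{Efficiency of estimates}

We need the factors to be detectable in the standardized data, and the sample not to be too small.

\begin{Ass}\label{ass:size}
$\lambda\ge C_2(r^2d^2+p/n)$ and $n\ge C_2r^2d^4(r+\log p)$.
\end{Ass}

Pervasive factors have $\lambda$ of order $p$, so Assumption \ref{ass:size} allows much weaker ones. It continues to hold if any residual variances are decreased.

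\begin{Thm}\label{thm:upper}
There are constants $C_1,C_2,C$, depending only on $M$, with the following property. Under Assumptions \ref{ass:R} and \ref{ass:size}, with probability at least $1-1/p$ there is a set $T$ of at most $k$ variables such that
\begin{equation}\label{main}
\Gamma(\wh V)\preceq\Gamma_*+C\,\frac pn\,\Gamma_*^2+C\omega^2\,\Gamma_{-T},
\qquad \omega^2=\frac{r^2d^4(r+\log p)}{n}.
\end{equation}
On the same event,
\begin{equation}\label{ratio}
\Gamma(\wh V)\preceq\Big(1+C\kappa_k\,\omega^2+C\frac{p}{n\lambda}\Big)\Gamma_*.
\end{equation}
\end{Thm}

Theorem \ref{thm:upper} holds uniformly over all positive residual variances. The second term of (\ref{main}) is the cost of estimating the loadings. The third is the error of an oracle that has lost $k$ variables, multiplied by a factor of order $\log p/n$ when $r$ and $d$ are bounded. In that case, the noisy variables suffice to calibrate a score up to $n/\log p$ times more precise than any score that they could produce themselves.

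When, in addition, the loadings are bounded and the variances are bounded away from zero and infinity, $\kappa_k$ stays bounded as $\lambda$ diverges. Efficiency then requires only $\log p=o(n)$ and $p=o(n\lambda)$. The proof is in Appendix \ref{app:upper}.

\section{Optimality properties of the estimated scores}\label{sec:opt}

Both terms of (\ref{ratio}) are unavoidable, already with one factor. Let $\Theta(\kappa,\lambda_0)$ be the set of models (\ref{model}) with $r=1$ that satisfy Assumption \ref{ass:R} with $d=M=2$, and have $\kappa_k\le\kappa$ and $\lambda\ge\lambda_0$.

\begin{Thm}\label{thm:lower}
There are absolute constants $c,p_0>0$ such that the following holds for $p\ge\max(2k,p_0)$, $\kappa\ge18$ and $0<\lambda_0\le p/18$.
\begin{description}
\item{(a)} For every estimator $\wt V$ there is a model in $\Theta(\kappa,\lambda_0)$ under which, with probability at least $1/3$,
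\[
\frac{\Gamma(\wt V)}{\Gamma_*}\ge1+c\min\Big\{1,\ \frac{\kappa\log p}{n}+\frac p{n\lambda_0}\Big\}.
\]
\item{(b)} For every estimator $\wt V$ there is a model in $\Theta(\kappa,\lambda_0)$ with diagonal $S$ under which $\Gamma(\wt V)/\Gamma_*\ge c\kappa/n$ with probability at least $1/3$.
\item{(c)} If $n\le c\kappa^2$, every estimator of $\sigma_1^2$ is wrong by more than a factor of two, with probability at least $1/3$, under some model in $\Theta(\kappa,\lambda_0)$ with diagonal $S$.
\end{description}
Parts (b) and (c) hold even if $B$ is known.
\end{Thm}

Part (a) and Theorem \ref{thm:upper} give the exact minimax rate of the efficiency loss over $\Theta(\kappa,\lambda_0)$, provided that $\lambda_0$ and $n$ satisfy Assumption \ref{ass:size} and the rate is below one. Part (b) shows that the loss keeps growing linearly in $\kappa$ beyond that range. In particular, no estimator stays within a constant factor of the oracle over all residual variances.

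Part (c) explains why the estimator avoids the variances of the variables in $\cH$. An argument that first estimates $S$ in relative terms and then substitutes it into Bartlett's formula needs $n$ of order $\kappa^2$. The scores need only $n\gg\kappa\log p$. The proof is in Appendix \ref{app:lower}.

\section{An example with random residual variances}\label{sec:ex}

A symmetric Dirichlet vector is a normalized vector of independent Gamma variables, and a Gamma law with shape $a$ puts mass of order $u^a$ on $[0,u]$. This motivates the following setting.

\begin{Coroll}\label{cor:gamma}
Fix $r$, $d$, $M$ and $a\in(0,1)$. Let the $b_j$ be i.i.d.\ and bounded, with $E(b_jb_j')$ nonsingular. Independently, let the $\sigma_j^2$ be i.i.d.\ and positive, with $\Pr(\sigma_j^2\le u)\asymp u^a$ as $u\downarrow0$. Let $R$ satisfy Assumption \ref{ass:R}. If $p\to\infty$ and $n/\log p\to\infty$, then
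\[
\Gamma(\wh V)\preceq\{1+O_P(\log p/n)\}\,\Gamma_*,
\]
and all eigenvalues of $\Gamma_*$ are of exact order $p^{-1/a}$ in probability.
\end{Coroll}

By comparison, the ordinary least squares scores have error covariance of order at least $1/p$, even with the true loadings. The gain $p^{1/a-1}$ can thus be any power of $p$. The condition number of $S$ is at least of order $p^{1/a}$, whereas the deletion ratio is bounded in probability. The proof is in Appendix \ref{app:gamma}.

\section{Conclusions}\label{sec:concl}

Bartlett's and Thompson's precision can be attained without a lower bound on the residual variances. The sample size must exceed the deletion ratio times $\log p$, and no smaller order suffices. The residual variances themselves can require quadratically more data.

The results concern independent Gaussian observations and a well-conditioned residual correlation matrix. We do not claim that the powers of $r$ and $d$ in Theorem \ref{thm:upper} are optimal. The constants and the sample splitting were chosen for the proof, and the numerical performance of the estimator has not been studied.

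\appendix

\section{Standard results}

The first part of the next lemma is Theorem II.13 of \citet{DS01}. The second follows from it by whitening.

\begin{Lemma}\label{gauss}
(i) Consider a $q_1\times q_2$ standard Gaussian matrix with $q_1\ge q_2$. With probability at least $1-2e^{-u^2/2}$, all its singular values are within $\sqrt{q_2}+u$ of $\sqrt{q_1}$.

(ii) Let $z=(z_1,z_2)$ be a centered Gaussian vector of dimension $q$, with $q+u\le m$. Put $\eta=C\sqrt{(q+u)/m}$, for an absolute constant $C$. With probability at least $1-2e^{-u}$,
\[
(1-\eta)\cov(z)\preceq\cov_i(z)\preceq(1+\eta)\cov(z),
\]
and hence $\|\cov_i(z_1,z_2)-\cov(z_1,z_2)\|\le\eta\|\cov(z_1)\|^{1/2}\|\cov(z_2)\|^{1/2}$.
\end{Lemma}

The following are forms of Fano's inequality, Pinsker's inequality and the Varshamov--Gilbert bound \citep[Chapter 2]{Tsy09}. Divergence means Kullback--Leibler divergence.

\begin{Lemma}\label{testing}
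(i) If $J\ge16$ laws have divergence at most $(\log J)/4$ from a common law, every test among them errs with probability at least $1/2$ under one of them.

(ii) If two laws have divergence at most $1/8$, every test between them errs with probability at least $3/8$ under one of them.

(iii) For $q\ge8$, there are at least $2^{q/8}$ vectors in $\{-1,1\}^q$ that differ pairwise in at least $q/8$ coordinates.
\end{Lemma}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We choose $C_1$ first and then $C_2$, so that $\omega$, $k/\lambda$ and $\theta=\sqrt{(1+p/n)/\lambda}$ are as small as needed. Up to and including Lemma \ref{cross}, the constants $c,C$ depend on $M$ but not on $C_1$ or $C_2$.

Each batch is analyzed conditionally on the earlier ones. Lemma \ref{gauss} is applied to at most a fixed power of $p$ objects, with deviation exponent $C\log p$. The only exception is a union bound over all sets of $N$ variables in batch 1, where the exponent is $CN\log p$. All the bounds below therefore hold together with probability at least $1-1/p$.

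We often use $\Psi/M\preceq S\preceq M\Psi$. Since $\|b_j\|^2\le\Sigma_{jj}$ and $\sigma_j^2\le\Sigma_{jj}$, every $T$ with $|T|\le k$ satisfies
\begin{equation}\label{info}
M^{-1}\Gamma_{-T}^{-1}\preceq\sum_{j\notin T}\frac{b_jb_j'}{\sigma_j^2}\preceq M\Gamma_{-T}^{-1},
\qquad \sum_{j\notin T}\frac{b_jb_j'}{\sigma_j^2}\succeq(\lambda-k)I\succeq\frac\lambda2I.
\end{equation}

The first lemma shows that the error in each row of $\wh B$ is proportional to the residual scale of that row, however small it is.

\begin{Lemma}\label{load}
We have $\wh B=BH+\Psi^{1/2}Z$, where the singular values of $H$ lie in $[1/2,2]$, $\|Z\|\le C\sqrt{1+p/n}$, and $\|Z_T\|\le C(\sqrt N\tau+\theta)$ for all $|T|\le N$.
\end{Lemma}

\begin{proof}
Write $X_1=FB'+\mathcal E\Psi^{1/2}$, where $F$ is standard Gaussian and the independent matrix $\mathcal E$ has $N(0,R)$ rows. The identity holds with $H=F'Q/\sqrt m$ and $Z=\mathcal E'Q/\sqrt m$. The singular values of $F/\sqrt m$ lie in $[3/4,2]$, and $\|\mathcal E\|\le C(\sqrt m+\sqrt p)$. This bounds $\|Z\|$.

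The sample variances are within a factor of two of the $\Sigma_{jj}$. Hence the noise part of the standardized data matrix has norm at most $C(\sqrt m+\sqrt p)$, while the $r$-th singular value of that matrix is at least $c\sqrt{m\lambda}$. Let $\Pi_F$ project onto the columns of $F$. It follows that $\|(I-\Pi_F)Q\|\le C\theta$, which gives the claim on $H$. Finally, $\|\Pi_F\mathcal Ee_j\|\le C\sqrt m\,\tau$ for all $j$, and any $N$ columns of $\mathcal E$ form a matrix of norm at most $C\sqrt m$. Splitting $Q=\Pi_FQ+(I-\Pi_F)Q$ bounds $\|Z_T\|$.
\end{proof}

\begin{Lemma}\label{scales}
For all $j\in\cR$, we have $s_j^2/(4M)\le\sigma_j^2\le2Ms_j^2$.
\end{Lemma}

\begin{proof}
For all $|T|=N$, $\cov_1(x_T)$ is within a factor of two of $\Sigma_{TT}\succeq\Psi_{TT}/M$. Thus $\sigma_i^2\le2Ms_i(T)^2$ for every $i\in T$.

Suppose that $j$ is resolved from $T$. The matrix $\wh A(I+\wh A'\wh A)^{-1}\wh A'=I-(I+\wh A\wh A')^{-1}$ has trace at most $r$, so its $j$-th diagonal entry $\ell$ is at most $r/N$. The minimum of $\|w\|^2+\|\wh A'w\|^2$ subject to $w_j=1$ is $1/(1-\ell)$. The minimizer therefore satisfies
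\[
\sum_{i\ne j}w_i^2+\|\wh A'w\|^2\le2r/N.
\]
Put $z=\sum_{i\in T}w_ix_i/s_i(T)$. The definition of $s_j(T)$ gives $\cov_1(z)\ge1$, so $\cov(z)\ge1/2$. By Lemma \ref{load}, the loading vector of $z$ has norm at most $2\|\wh A'w\|+C\|Z_T\|\|w\|$. Consequently,
\[
\tfrac12\le\cov(z)\le M\sigma_j^2/s_j^2+C(r/N+\|Z_T\|^2).
\]
The last term is at most $1/4$ when $C_1$ and then $C_2$ are large.
\end{proof}

From now on we use the units set in Step 2. Thus $c\le\sigma_j\le C$ on $\cR$, and Lemma \ref{load} remains valid.

\begin{Lemma}\label{pilot}
Let $D$ be diagonal on $\cI\subset\cR$, with entries in $(0,1]$. Let $T$ contain the variables that are outside $\cI$ or have weight below one, and suppose $|T|\le k$. Then the singular values of $D\wh B_\cI$ are at least $c\sqrt\lambda$.

Let $U$ be an orthonormal basis of its column space, with $\|U\|_{2,\infty}^2\le\alpha$ for some $\alpha\ge1/\lambda$. Set $\bar B=DB_\cI$ and $A=\bar B(U'\bar B)^{-1}$. Then
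\[
\|A\|\le3,\qquad\|A\|_{2,\infty}\le C\sqrt\alpha,\qquad(\bar B'UU'\bar B)^{-1}\preceq C\Gamma_{-T}\preceq(C/\lambda)I.
\]
Moreover, the capping in Steps 3 and 4 terminates, and caps at most $2r/\alpha_1$ and $2r/\alpha_2$ rows respectively.
\end{Lemma}

\begin{proof}
By (\ref{info}), $\bar B'\bar B\succeq c\Gamma_{-T}^{-1}\succeq c\lambda I$. By Lemma \ref{load}, $D\wh B_\cI=\bar BH+\bar Z$, with $\|\bar Z\|\le C\theta\sqrt\lambda$ and $\|\bar Z\|_{2,\infty}\le C$. This proves the first claim.

Write $D\wh B_\cI=UL$ and $\Xi=\bar ZL^{-1}$. Then $\|\Xi\|\le1/2$, $\|\Xi\|_{2,\infty}\le C/\sqrt\lambda$ and $\bar BH=(U-\Xi)L$. Hence $A=(U-\Xi)(I-U'\Xi)^{-1}$, which gives both bounds on $A$. Since $\bar B=AU'\bar B$, we also have $\bar B'\bar B\preceq9\bar B'UU'\bar B$.

A capping update changes the leverage $\ell>\alpha$ of the chosen row to $\ell/(2-\ell)>\alpha/2$, and does not decrease the other leverages. Capped rows thus keep leverage above $\alpha/2$. Leverages sum to $r$, so at most $2r/\alpha$ rows are capped. In particular $|\cH|\le h$, and $|T|\le k$ throughout both runs. Each update multiplies the Gram determinant by at most $1-\alpha/2$, while the first claim bounds that determinant from below. Hence the routine stops.
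\end{proof}

\begin{Lemma}\label{thr}
Let $\|X^*\|_\infty\le C_1$. Suppose that $\|\Phi(X)-X^*\|_\infty\le\nu+\|X-X^*\|_\infty/8$ for every iterate $X$ that is supported within the support of $X^*$ and has $\|X-X^*\|_\infty\le C_1$. Then $\Thr(\Phi,\nu)$ is supported within the support of $X^*$, and differs from $X^*$ by at most $8\nu$ in each entry.
\end{Lemma}

\begin{proof}
Suppose that $X$ has the stated support, $\|X-X^*\|_\infty\le\rho$ and $\rho\ge8\nu$. Then $\|\Phi(X)-X^*\|_\infty\le\rho/4$. Thresholding removes all entries outside the support and leaves an error of at most $\rho/2$. The claim follows by induction.
\end{proof}

\begin{Lemma}\label{light}
We have $\|\wh S-S_{\cL\cL}\|_{2,\infty}\le8C_1\sqrt d\,\tau$ and $\|\wh S-S_{\cL\cL}\|\le8C_1d\tau$.
\end{Lemma}

\begin{proof}
Apply Lemma \ref{pilot} with $(D,U)=(D_1,U_1)$. Let $\bar x=Dx_\cR$, $\bar S=DS_{\cR\cR}D$ and $\Pi=I-AU'$. Then $\|\bar S\|\le C$, $\Pi\bar B=0$ and $\|\cov(\Pi\bar x)\|\le C$.

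Take a symmetric $X$ supported within the support of $\bar S$. Put $\Delta=X-\bar S$, and suppose $\delta=\|\Delta\|_\infty\le C_1$. Put also $E=\bar\Sigma-\cov(\bar x)$ and $\Lambda=\bar\Sigma-X=\bar B\bar B'+E-\Delta$. The symmetric matrix $\Phi_1(X)-X=\Lambda-\Lambda U(U'\Lambda U)^{-1}U'\Lambda$ annihilates $U$. It is therefore unchanged on multiplying by $\Pi$ on the left and $\Pi'$ on the right. This yields
\begin{equation}\label{schur}
\Phi_1(X)-\bar S=(\Delta-\Pi\Delta\Pi')+\Pi E\Pi'-\Pi(E-\Delta)U(U'\Lambda U)^{-1}U'(E-\Delta)\Pi'.
\end{equation}

We have $\|\Delta U\|_{2,\infty}\le d\delta\sqrt{\alpha_1}$ and $\|U'\Delta U\|\le d\delta$. The first term of (\ref{schur}) equals $AU'\Delta+\Delta UA'-AU'\Delta UA'$, so its entries are at most $Cd\alpha_1\delta$. The entries of the second are at most $C\tau$, by Lemma \ref{gauss}.

For the third, let $\Lambda_0=\cov(U'\bar x)\succeq c\lambda I$. Since $\|X\|\le C+C_1d$, we have $U'\Lambda U\succeq\Lambda_0/4$. Furthermore,
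\[
\|\Pi EU\Lambda_0^{-1/2}\|_{2,\infty}\le C\tau,\qquad
\|\Pi\Delta U\Lambda_0^{-1/2}\|_{2,\infty}\le Cd\delta\sqrt{\alpha_1/\lambda},
\]
where the first bound again comes from Lemma \ref{gauss}. As $d\delta\le\lambda$, the entries of the third term are at most $C\tau^2+Cd\alpha_1\delta$.

Altogether $\|\Phi_1(X)-\bar S\|_\infty\le C\tau+(C/C_1)\delta$, on an event that does not depend on $X$. For large $C_1$, Lemma \ref{thr} applies. The final error is symmetric, with at most $d$ nonzero entries per row, each at most $8C_1\tau$.
\end{proof}

Write $\Gamma_\cL=\Gamma_{-\cH}$, $H_3=\cov_3(f,y)$ and $K=S_{\cL\cH}\Omega^{-1/2}$.

\begin{Lemma}\label{cross}
The following bounds hold:
\begin{gather}
\Omega\preceq C(\Psi_{\cH\cH}+B_\cH\Gamma_\cL B_\cH'),\qquad (\Sigma^{-1})_{\cH\cH}\preceq C\Omega^{-1},\label{omega}\\
\|\wt BH_3^{-1}-B_\cL\|\le C(\sqrt{p/n}+C_1d\tau),\qquad \|\wh K-D_2K\|_F\le8C_1^2dh\tau.\label{kerr}
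\end{gather}
\end{Lemma}

\begin{proof}
The batch 2 covariance of $(U_0'x_\cL,x_\cH)$ is within a factor of two of its population value. The same then holds for Schur complements, so $\Omega\preceq2\cov(x_\cH\mid y)$. Predict $x_\cH$ by $B_\cH(U_0'B_\cL)^{-1}U_0'x_\cL$ and apply Lemma \ref{pilot} with $D=I$. This gives the first bound in (\ref{omega}). Since $\Sigma\succeq BB'+\Psi/M$, monotonicity of Schur complements and (\ref{info}) give
\[
\cov(x_\cH\mid x_\cL)\succeq\Psi_{\cH\cH}/M+B_\cH(I+MB_\cL'\Psi_{\cL\cL}^{-1}B_\cL)^{-1}B_\cH'\succeq c\,\Omega .
\]
Inverting gives the second.

The population covariance of $(y,t)$ lies between $I/2$ and $2I$. As $\Sigma\succeq\Psi/M$, the norms of $G$ and $\Psi_{\cH\cH}^{1/2}\Omega^{-1/2}$ are at most $C$. Hence $\|K\|\le C$. Also, $K$ has at most $h$ columns and at most $dh$ nonzero rows. By Lemma \ref{pilot}, $\|Y\|^2\le C/\lambda$. The residual part of $\cov(y)$ is therefore small, and the singular values of $\cov(f,y)$ are at least $c$. Lemma \ref{gauss} now gives $\|H_3^{-1}\|\le C$ and $\|\beta\|\le C$, where $\beta=H_3^{-1}\cov_3(f,t)$.

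Since $\cov(\epsilon_\cL,y)=S_{\cL\cL}Y$ and $\cov(\epsilon_\cL,t)=S_{\cL\cL}G+K$, we can write
\[
\wt B=B_\cL H_3+E_y,\qquad \wt C=\wt B\beta+K+E_t-E_y\beta,
\]
where
\begin{align*}
E_y&=\cov_3(\epsilon_\cL,y)-\cov(\epsilon_\cL,y)+(S_{\cL\cL}-\wh S)Y,\\
E_t&=\cov_3(\epsilon_\cL,t)-\cov(\epsilon_\cL,t)+(S_{\cL\cL}-\wh S)G.
\end{align*}
Split $\epsilon_\cL$ into its regression on $y$ and an independent remainder. Apply Lemma \ref{gauss}(ii) to the first part and, conditionally on the values of $y$, Lemma \ref{gauss}(i) to the second. This gives $\|E_y\|\le C(\sqrt{p/n}+C_1d\tau)$, and hence the first bound in (\ref{kerr}).

Write $(D,U)=(D_2,U_2)$, and let $A$ be as in Lemma \ref{pilot}. By Lemmas \ref{gauss} and \ref{light}, $\|E_y\|_{2,\infty}$ and $\|E_t\|_\infty$ are at most $CC_1\sqrt d\,\tau$. Likewise, $\|U'DE_y\|$ and the column norms of $U'DE_t$ are at most $CC_1d\tau$. The singular values of $U'D\wt B$ are thus at least $c\sqrt\lambda$. The identity
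\[
\wt A=A+(I-AU')DE_y(U'D\wt B)^{-1}
\]
then shows that $\|\wt A\|_{2,\infty}\le C\sqrt{\alpha_2}$. Because $(I-\wt AU')D\wt B=0$,
\[
\Phi_2(X)-DK=(I-\wt AU')D(E_t-E_y\beta)+\wt AU'(X-DK).
\]
The entries of the first term are at most $CC_1\sqrt d\,\tau$, as $\alpha_2\le1/d$. If $X$ is supported within the support of $K$, those of the second are at most $C\alpha_2dh\|X-DK\|_\infty=(C/C_1)\|X-DK\|_\infty$. For large $C_1$, Lemma \ref{thr} applies. The final error has at most $dh^2$ nonzero entries, each at most $8C_1^2\sqrt d\,\tau$.
\end{proof}

From here on the constants may depend on $C_1$. Thus $\|\wh S-S_{\cL\cL}\|$ and $\|\wh K-D_2K\|$ are at most $C\omega$, and $\|\wh S^{-1}\|\le C$.

For a subspace $\mathcal Z$ with basis matrix $P$ such that $P'B$ has rank $r$, define
\[
\Gamma_{\mathcal Z}=\{B'P(P'SP)^{-1}P'B\}^{-1},\qquad W_{\mathcal Z}=P(P'SP)^{-1}P'B\,\Gamma_{\mathcal Z}.
\]
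These are Bartlett's error covariance and weights within $\mathcal Z$. By the Gauss--Markov theorem, $\Gamma_{\mathcal Z}\preceq\Gamma(V)$ for every $V$ with columns in $\mathcal Z$.

\begin{Lemma}\label{pert}
Let $E$ have columns in $\mathcal Z$, with $I+EB'$ invertible. Put $\bar E=(I+EB')^{-1}E$. Then $\Gamma(W_{\mathcal Z}+E)\preceq\Gamma_{\mathcal Z}+\bar E'S\bar E$.
\end{Lemma}

\begin{proof}
We have $B'W_{\mathcal Z}=I$ and $\bar E=E(I+B'E)^{-1}$. The normalized weights are
\[
(W_{\mathcal Z}+E)(I+B'E)^{-1}=W_{\mathcal Z}+\bar E-W_{\mathcal Z}B'\bar E.
\]
For $z\in\mathcal Z$ we have $z'SW_{\mathcal Z}=z'B\Gamma_{\mathcal Z}$. Expanding, the error covariance equals $\Gamma_{\mathcal Z}+\bar E'S\bar E-\bar E'B\Gamma_{\mathcal Z}B'\bar E$.
\end{proof}

Let $T$ consist of $\cH$ and the variables capped in Step 4. Then $|T|\le k$ and $\Gamma_*\preceq\Gamma_\cL\preceq\Gamma_{-T}\preceq(C/\lambda)I$. We finish in two stages.

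\medskip\noindent\emph{The space $\cY$ contains nearly oracle weights.}
Let $W=S^{-1}B\Gamma_*$ and $L=\Omega^{1/2}W_\cH$. The rows in $\cL$ of the equation $SW=B\Gamma_*$ read
\[
S_{\cL\cL}W_\cL=B_\cL\Gamma_*-KL.
\]
We have $W'\Psi W\preceq M\Gamma_*$, $B_\cH'W_\cH=I-B_\cL'W_\cL$ and $\|\Gamma_\cL^{1/2}B_\cL'\|\le C$. By (\ref{omega}), every $u\in\mathbb R^r$ then satisfies
\[
\|Lu\|\le C\|\Gamma_*^{1/2}u\|+C\|\Gamma_\cL^{1/2}(I-B_\cL'W_\cL)u\|\le C\|\Gamma_\cL^{1/2}u\|.
\]
Let $\wt K$ equal $K$ on the rows capped in Step 4, and $\wh K$ on the others. Then $\|\wt K-K\|\le C\omega$. Define $V$ by
\[
V_\cH=W_\cH,\qquad V_\cL=\wh S^{-1}(\wt BH_3^{-1}\Gamma_*-\wt KL).
\]
Its columns lie in $\cY$. The difference $E=V-W$ vanishes on $\cH$, and
\[
E_\cL=\wh S^{-1}\{(S_{\cL\cL}-\wh S)W_\cL+(\wt BH_3^{-1}-B_\cL)\Gamma_*-(\wt K-K)L\}.
\]
By (\ref{kerr}),
\[
\|Eu\|\le C\omega\|\Gamma_\cL^{1/2}u\|+C\sqrt{p/n}\,\|\Gamma_*u\|\le C(\omega+\theta)\|\Gamma_\cL^{1/2}u\|.
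\]
In particular $\|E_\cL B_\cL'\|\le1/2$. Hence $\bar E$ exists, vanishes on $\cH$, and satisfies $\|\bar Eu\|\le2\|Eu\|$. Since $\|S_{\cL\cL}\|\le C$, Lemma \ref{pert} with $\mathcal Z=\mathbb R^p$ gives
\begin{equation}\label{approx}
\Gamma_\cY\preceq\Gamma(V)\preceq\Gamma_*+C(p/n)\Gamma_*^2+C\omega^2\Gamma_\cL.
\end{equation}

\medskip\noindent\emph{The estimator is nearly optimal within $\cY$.}
The blocks of $\wh g-Sv$ are $(\wh S-S_{\cL\cL})D_2U_2$ and $\Omega^{1/2}(\wh K-D_2K)'U_2$. By $\Sigma^{-1}\preceq M\Psi^{-1}$ and (\ref{omega}),
\[
\|\Sigma^{-1/2}(\wh g-Sv)\|\le C\omega,\qquad \|\Sigma^{-1/2}Sv\|\le\|S^{1/2}v\|\le C.
\]
Formula (\ref{est}) does not depend on the basis, so we may take $P'\Sigma P=I$. The dimension of $\cY$ is at most $2r+2k$, whence $\|\cov_4(P'x)-I\|\le C\omega$. With $V^\circ=v-PP'Sv$, we obtain
\begin{equation}\label{last}
\|\Sigma^{1/2}(\wh V-V^\circ)\|\le C\omega.
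\end{equation}
The columns of $v$ lie in $\cY$, so $v=PP'\Sigma v$. The Woodbury identity gives the analogue of (\ref{tweedie}) within $\cY$:
\[
V^\circ=PP'BB'v=W_\cY(I+\Gamma_\cY)^{-1}B'v.
\]
Hence $\wh V$ has the same column space as $W_\cY+E$, where now $E=(\wh V-V^\circ)(B'v)^{-1}(I+\Gamma_\cY)$.

Lemma \ref{pilot} gives $(B'vv'B)^{-1}\preceq C\Gamma_{-T}$ and $\Gamma_\cY\preceq\Gamma(v)\preceq C\Gamma_{-T}$. Together with (\ref{last}) and $\|\Gamma_{-T}\|\le1$, this yields
\[
\|\Sigma^{1/2}Eu\|\le C\omega\|\Gamma_{-T}^{1/2}(I+\Gamma_\cY)u\|\le C\omega\|\Gamma_{-T}^{1/2}u\|.
\]
Since $\|B'\Sigma^{-1/2}\|\le1$, we have $\|\Sigma^{1/2}EB'\Sigma^{-1/2}\|\le1/2$. Thus $\|\Sigma^{1/2}\bar Eu\|\le2\|\Sigma^{1/2}Eu\|$, and Lemma \ref{pert} gives $\Gamma(\wh V)\preceq\Gamma_\cY+C\omega^2\Gamma_{-T}$. Combining this with (\ref{approx}) proves (\ref{main}). Finally, (\ref{ratio}) follows from $\Gamma_*^2\preceq(C/\lambda)\Gamma_*$ and $\Gamma_{-T}\preceq\kappa_k\Gamma_*$. \qed

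\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $a=16/(\kappa p)\le1/p$. Except in the second construction for part (a), we take $B=\mathbf 1$ and all variances at most one, so that $\lambda\ge p/2$. In those constructions we normalize weights by $v'\mathbf 1=1$.

\medskip\noindent\emph{Part (a), the term $\kappa\log p/n$.}
Let $\Psi=\diag(a,1,\dots,1)$. For $j=2,\dots,p$ and $0<\rho\le1/4$, set
\[
S^{(j)}=\Psi+\rho\sqrt a\,(e_1e_j'+e_je_1').
\]
These models satisfy Assumption \ref{ass:R} and have a common $\Gamma_*$, with $\Gamma_*^{-1}\le2(1/a+p)\le4/a$. Also $\Gamma_{-T}^{-1}\ge(p-k)/2\ge p/4$ for $|T|\le k$. Hence $\kappa_k\le\kappa$.

Let $\Sigma_0=\mathbf 1\mathbf 1'+\Psi$. Under $\Sigma_0$, the variance of $f$ given $x_2,\dots,x_p$ is $1/p$. Thus $(\Sigma_0^{-1})_{11}\le p$, while $(\Sigma_0^{-1})_{jj}\le1$. The matrix $\Sigma_0^{-1/2}(S^{(j)}-\Psi)\Sigma_0^{-1/2}$ therefore has Frobenius norm at most $2\rho\sqrt{ap}\le1/2$. The divergence of the $j$-th sample law from that under $\Sigma_0$ is then at most $2n\rho^2ap=32n\rho^2/\kappa$. With $\rho^2=c\min(1,\kappa\log p/n)$, Lemma \ref{testing}(i) applies.

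Let $w^{(j)}=\Gamma_*(S^{(j)})^{-1}\mathbf 1$. Under model $j$,
\[
\Gamma(v)-\Gamma_*=(v-w^{(j)})'S^{(j)}(v-w^{(j)})\ge\tfrac12\|\Psi^{1/2}(v-w^{(j)})\|^2.
\]
The $j$-th coordinate of $w^{(j)}$ is $\Gamma_*(1-\rho/\sqrt a)/(1-\rho^2)$, and that of $w^{(i)}$ is $\Gamma_*$ for $i\ne j$. Hence
\[
\|\Psi^{1/2}(w^{(i)}-w^{(j)})\|^2\ge\Gamma_*^2\rho^2/(4a)\ge\Gamma_*\rho^2/16.
\]
Consider the test that selects the $w^{(j)}$ nearest to the estimated weights in this norm. Whenever it errs, the relative loss is at least $\rho^2/128$.

\medskip\noindent\emph{Part (a), the term $p/(n\lambda_0)$.}
This is the usual lower bound for a principal component \citep[see][]{BJNP13}, placed inside our class. Let $S=I$, $a_0^2=8\lambda_0/p\le4/9$ and $0<\eta\le1/2$. Take $b_j=a_0(1+\eta\zeta_j)$, with $\zeta_j=0$ for $j\le p/2$ and the remaining signs chosen from Lemma \ref{testing}(iii). Then $a_0/2\le b_j\le3a_0/2\le1$, so that $\lambda\ge\lambda_0$ and $\kappa_k\le18$.

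Revealing the factors can only increase divergence. The divergence from the model with $\zeta=0$ is thus at most $npa_0^2\eta^2/2=4n\lambda_0\eta^2$. Lemma \ref{testing}(i) applies with $\eta^2=c\min\{1,p/(n\lambda_0)\}$.

For two distinct loading vectors $B,B^\dagger$ and any scalar $z$, we have $\|B-zB^\dagger\|^2\ge ca_0^2\eta^2p$. If $|1-z|\ge\eta/2$, this follows from the first half of the coordinates. Otherwise it follows from the coordinates where the signs differ. The corresponding lines are therefore separated by an angle of at least $c\eta$. Since $\Gamma(v)/\Gamma_*-1=\tan^2\angle(v,B)$, the loss is at least $c\eta^2$ whenever the nearest-line test errs. The larger of the two lower bounds proves (a).

\medskip\noindent\emph{Part (b).}
Put $b=1/(16np)$. If $a>b$, then $\kappa<256n$, and the claim follows from $\Gamma(\wt V)\ge\Gamma_*$. Otherwise, consider the two diagonal models with $(\sigma_1^2,\sigma_2^2)=(a,b)$ or $(b,a)$, and all other variances equal to one. Both have $\Gamma_*\le a$ and $\kappa_k\le(2/a+p)/(p/2)\le\kappa$.

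Let $\bar x$ be the average of $x_3,\dots,x_p$. The deviations of these variables from $\bar x$ are independent of $(x_1,x_2,\bar x)$ and have the same law in both models. The difference $\delta=x_1-x_2$ is $N(0,a+b)$ in both. Given $\delta$, the pair $((x_1+x_2)/2,\bar x)$ has the same covariance in both, and its means differ only in the first coordinate, by at most $|\delta|$. The variance of that coordinate given $(\delta,\bar x)$ is at least $\cov(f\mid\bar x)=1/(p-1)$. The divergence between the sample laws is therefore at most $n(a+b)p/2\le1/16$.

For any $v$ with $v'\mathbf 1=1$, the two error variances add up to at least
\[
b(v_1^2+v_2^2)+2(1-v_1-v_2)^2/(p-2)\ge b/3.
\]
Consider the test that selects the model under which $\wt V$ has the smaller error variance. Whenever it errs, $\Gamma(\wt V)\ge b/6$. By Lemma \ref{testing}(ii), under one of the models $\Gamma(\wt V)/\Gamma_*\ge b/(6a)=\kappa/(1536n)$ with probability at least $3/8$.

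\medskip\noindent\emph{Part (c).}
Take diagonal models with $\sigma_1^2=a$ or $5a$, and all other variances equal to one. Both belong to $\Theta(\kappa,\lambda_0)$. After whitening by $\Sigma_0$, their covariance matrices differ by a positive rank-one matrix of norm at most $4ap=64/\kappa$. The divergence is at most $n(64/\kappa)^2/4$. No number is within a factor of two of both $a$ and $5a$, so Lemma \ref{testing}(ii) proves the claim. \qed

\subsection{Proof of Corollary \ref{cor:gamma}}\label{app:gamma}

By the law of large numbers, $\lambda\ge cp$ with probability tending to one. Assumption \ref{ass:size} then holds for large $p$, and $p/(n\lambda)=O_P(1/n)$.

For small $u$, we have $\Pr(\min_j\sigma_j^2\le u)\le Cpu^a$ and $E\{\sigma_j^{-2}\mathbf 1(\sigma_j^2>u)\}\le Cu^{a-1}$. Taking $u$ to be a small multiple of $p^{-1/a}$ shows that $\sum_j\sigma_j^{-2}=O_P(p^{1/a})$. Hence $\|\Gamma_*^{-1}\|=O_P(p^{1/a})$.

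For a fixed $q$, the $(k+1)q$ smallest variances are $O_P(p^{-1/a})$. The corresponding loadings are i.i.d., and we split them into $k+1$ groups of size $q$. For large $q$, with probability as close to one as desired, every group has Gram matrix at least $cI$. Any deletion of $k$ variables leaves one group intact. By (\ref{info}), $\max_{|T|\le k}\|\Gamma_{-T}\|=O_P(p^{-1/a})$.

These two bounds give the order of $\Gamma_*$ and show that $\kappa_k=O_P(1)$. The result follows from (\ref{ratio}), applied conditionally on $B$ and $S$. \qed

\end{document}
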